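\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb N}
\newcommand{\gr}{{\rightarrow}}
\newcommand{\gl}{{\leftarrow}}
\newcommand{\gb}{{\leftrightarrow}}
\newcommand{\LLS}{\textnormal{\textsc{LL-Synthesis}}}
\newcommand{\ltlX}{\mathsf{X}}
\newcommand{\ltlG}{\mathsf{G}}
\newcommand{\ltlW}{\mathbin{\mathsf{W}}}
\newcommand{\link}{\mathrm{graph}}
\newcommand{\Col}{\mathrm{Column}}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\north}{north}
\DeclareMathOperator{\south}{south}
\DeclareMathOperator{\east}{east}
\DeclareMathOperator{\west}{west}

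\title{A Short Proof of the Decidability Dichotomy\\
for Two-Process LTL Synthesis under $\omega$-Regular Lossy-Link Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed synthesis asks for local programs that jointly meet a temporal
specification. Consider two processes that exchange their full histories in
rounds, where at most one of the two messages of a round is lost, and where the
possible loss patterns form an $\omega$-regular set~$A$. Bollig,
Bouyer-Decitre, F\"ugger, Ghosh, Nowak, and Sznajder proved that synthesis from
linear temporal logic is decidable exactly when the geometric image
$\pi(A)\subseteq[0,1]$ is nowhere dense.

We give a short proof of this theorem, including its uniform and constructive
form. For undecidability, one process prints the columns of a Wang tiling and
the other prints the colors between them. For decidability, a word that never
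occurs in~$A$ lets the processes elect leaders, and synthesis reduces to a
single instance of Church's problem.

The proof also gives slightly more. Undecidability holds with binary outputs.
In the nowhere-dense case, finite-state algorithms suffice, and the problem is
in \textsc{3Exptime} for each fixed~$A$.
\end{abstract}

\section{Introduction}

In reactive synthesis, one is given a specification of an infinite interaction
and looks for a program that meets it whatever the environment does. For a
single process, this is Church's problem~\cite{Chu63}, which B\"uchi and
Landweber~\cite{BL69} solved for $\omega$-regular specifications. It stays
decidable when part of the input is hidden from the process~\cite{KV97}. With
several processes the situation changes. Pnueli and Rosner~\cite{PR90} showed
that two processes with private inputs and no communication already make
synthesis from linear temporal logic (LTL) undecidable, and Finkbeiner and
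Schewe~\cite{FS05} determined which static architectures are decidable.

When links are unreliable, the architecture varies from round to round. A
\emph{message adversary} lists the sequences of communication graphs that may
occur. B\'erard, Bollig, Bouyer, F\"ugger, and Sznajder~\cite{BBB22} treated
two processes that send their full histories and learn, through
acknowledgments, which messages arrived. Bollig, Bouyer-Decitre, F\"ugger,
Ghosh, Nowak, and Sznajder~\cite{BBF26} removed the acknowledgments. They work
in the \emph{lossy-link} (LL) model, in which every round delivers one or both
messages, and they classify all $\omega$-regular adversaries of this model by a
topological criterion.

Their proof, the only one we know of, is long in both directions. For
undecidability, it stores the counters of a counter machine as densities of
marked executions, and maintains them with positions, plans, and carries. For
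decidability, it passes through a topological characterization of consensus,
three kinds of component trees, ordinal ranks, and Rabin's tree theorem. The
purpose of this paper is to give a short proof.

\subsection{Our Results}

Throughout, adversaries are those of the two-process LL model. The problem
$\LLS(A)$ asks whether a given LTL formula is realizable under the
adversary~$A$. The map~$\pi$ sends each infinite sequence of communication
graphs to a point of~$[0,1]$ by repeated trisection. Both are defined in
Section~\ref{sec:model}.

\begin{theorem}[Bollig et al.~\cite{BBF26}]\label{thm:main}
For every $\omega$-regular message adversary~$A$, the problem $\LLS(A)$ is
decidable exactly when $\pi(A)$ is nowhere dense.
\end{theorem}

We prove the two directions in the following form.

\begin{theorem}\label{thm:undec}
If $\pi(A)$ is not nowhere dense, then $\LLS(A)$ is undecidable, already for
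singleton input sets and binary output sets.
\end{theorem}

\begin{theorem}\label{thm:dec}
There is a procedure that takes an LTL formula~$\phi$ and a deterministic
parity automaton for an adversary~$A$ with $\pi(A)$ nowhere dense, and decides
whether $\phi$ is realizable under~$A$. If so, it returns a finite-state
realizing algorithm. For each fixed such~$A$, the problem $\LLS(A)$ is in
\textnormal{\textsc{3Exptime}}.
\end{theorem}

Three parts of these statements go beyond~\cite{BBF26}, which leaves binary
outputs open, does not obtain finite-state algorithms, and gives a
\textsc{4Exptime} bound. We use no result of that paper. Besides standard
constructions on $\omega$-automata, we rely on three textbook theorems, stated
in Section~\ref{sec:overview}. None of them concerns distributed systems.

\subsection{Our Techniques}

\paragraph{The first delivered message selects a column}
If process~1 first hears from process~2 after waiting $k$ rounds, we ask it to
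print column~$k$ of a tiling, one tile per round. Process~2 must print the west
colors of these tiles if the message of process~1 was lost in that round, and
their east colors otherwise. Indistinguishability then forces consecutive
columns to match. No arithmetic is involved. Printing consecutive
configurations after start signals one round apart is the idea of Pnueli and
Rosner~\cite{PR90}. From~\cite{BBF26} we keep the propagation of equalities
along chains of indistinguishable histories, and the guarding of the formula by
a prefix. The authors of that paper also mention tilings as the encoding they
first suggested.

\paragraph{A forbidden word elects a leader}
If $A$ is $\omega$-regular and $\pi(A)$ is nowhere dense, then one fixed
word~$w$ occurs in no history of~$A$. Such links between topological smallness
and missing factors are known from the work of Staiger~\cite{Sta98}. Every
block of $|w|$ rounds then lies to the left or to the right of~$w$ in the unit
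interval, and the side names a leader. Deciding by the side of a gap comes from
the geometric study of consensus~\cite{GP20,CG23}. This rule replaces the
analysis of repeated consensus by which~\cite{BBF26} obtains its leaders.

\paragraph{One controller replaces the component trees}
At the end of a block, both processes know the memory with which the leader
entered it. They can therefore both simulate a controller that sees only these
values and hands out a program for each block. With bounded memories, finding
such a controller is Church's problem. A controller of this kind is the
coordinator of the common-information approach in decentralized
control~\cite{NMT13}.

\paragraph{Positional strategies bound the memory}
To see that bounded memories suffice, we group histories by the automaton
states they lead to and replace each by a representative. This step is taken
from~\cite{BBF26}, where representatives are chosen by ordinal ranks,
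following~\cite{BMR16}. We instead read them off a positional strategy in a
game that is won by an obvious strategy. Positional determinacy serves a
related purpose in the model with acknowledgments~\cite{BBB22}.

\section{Model and Problem}\label{sec:model}

The model and the problem are those of~\cite{BBF26}.

\subsection{Model}

There are two processes, $1$ and~$2$, and $\bar p$ denotes the process other
than~$p$. Process~$p$ has finite nonempty sets $X_p$ of inputs and $Y_p$ of
outputs. In each round it reads an input, sends a message, possibly receives
one, and produces an output. The \emph{communication graphs} are
$\Gamma:=\{\gr,\gb,\gl\}$. Only process~2 receives under~$\gr$, only process~1
receives under~$\gl$, and both receive under~$\gb$.

A \emph{message adversary} is a set $A\subseteq\Gamma^\omega$. A finite word
over~$\Gamma$ is \emph{live} if it is a prefix of a member of~$A$.

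\subsection{Histories and Indistinguishability}

A \emph{history} is a word over $\Sigma:=X_1\times X_2\times\Gamma$, and its
\emph{graph history} is its projection to~$\Gamma$. The \emph{view} of~$p$
after a finite history is the term given by $v_p(\varepsilon):=\mathsf I_p$ and
\[
v_p\bigl(h\cdot(x_1,x_2,a)\bigr):=
\begin{cases}
\mathsf C_p\bigl(x_p,v_p(h),x_{\bar p},v_{\bar p}(h)\bigr)
  &\text{if $p$ receives under $a$,}\\
\mathsf N_p\bigl(x_p,v_p(h)\bigr)&\text{otherwise.}
\end{cases}
\]
A view determines its process, its round, and all earlier views of that
process. Put $v(h):=(v_1(h),v_2(h))$.

We say that $p$ \emph{hears} in $u\in\Sigma^*$ if it receives in some round
of~$u$. If the processes enter~$u$ holding arbitrary data $m=(m_1,m_2)$, then
afterwards $p$ has the \emph{local information}
\[
\loc_p(m,u):=
\begin{cases}
(v_p(u),m_1,m_2)&\text{if $p$ hears in $u$,}\\
(v_p(u),m_p)&\text{otherwise.}
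\end{cases}
\]

\begin{lemma}\label{lem:views}
The pair $v(h)$ determines~$h$. For histories~$h$ of a given length, $v_p(hu)$
and $\loc_p(v(h),u)$ determine each other.
\end{lemma}
\begin{proof}
The outermost constructors in $v(h)$ give the last graph, and their arguments
give the last inputs and the previous views. The first claim follows by
induction. For the second, $v_p(hu)$ arises from $v_p(u)$ by substituting
$v_i(h)$ for every leaf~$\mathsf I_i$. These leaves all have depth~$|u|$, so the
substitution can be undone. The leaf $\mathsf I_p$ always occurs, and
$\mathsf I_{\bar p}$ occurs exactly when $p$ hears in~$u$.
\end{proof}

When both input sets are singletons, we identify $\Sigma$ with~$\Gamma$. A
process that receives a message and then nothing more cannot tell whether its
own message arrived. That is, for $g\in\Gamma^*$ and $n\geq0$,
\begin{equation}\label{eq:indist}
v_1(g\,\gl\,\gr^n)=v_1(g\,\gb\,\gr^n)
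\qquad\text{and}\qquad
v_2(g\,\gb\,\gl^n)=v_2(g\,\gr\,\gl^n)\enspace.
\end{equation}
These identities yield the classical chain argument for lossy
links~\cite{SW89}.

\begin{lemma}\label{lem:chain}
Let the input sets be singletons, $g\in\Gamma^*$, and $n\geq0$. If two
functions $\alpha_1,\alpha_2$ satisfy $\alpha_1(v_1(gu))=\alpha_2(v_2(gu))$ for
all $u\in\Gamma^n$, then this common value does not depend on~$u$.
\end{lemma}
\begin{proof}
By induction on~$n$, the case $n=0$ being trivial. For $a\in\Gamma$, the
induction hypothesis applied to~$ga$ shows that the value is a constant~$c_a$
for $u\in a\Gamma^{n-1}$. By~\eqref{eq:indist}, $c_{\gl}=c_{\gb}=c_{\gr}$.
\end{proof}

\subsection{Lossy-Link Synthesis Problem}

A \emph{distributed algorithm} $f=(f_1,f_2)$ maps the views of each
process~$p$ to outputs in~$Y_p$. Its \emph{execution} on an infinite history is
obtained by attaching to each round the outputs $f_1(v_1(h))$ and
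$f_2(v_2(h))$, where $h$ is the prefix ending with that round. The algorithm is
\emph{finite-state} if it can be implemented by processes that have finitely
many local states and send only their state and current input.

LTL formulas are interpreted over executions, starting in round~1. Their atoms
test the current graph, written $\link=a$, or a current input or output. We
write $\ltlX$ for next, $\ltlG$ for always, $\ltlW$ for weak until, and
$\Rightarrow$ for implication. An algorithm \emph{realizes} $\phi$ under~$A$ if
all its executions with graph history in~$A$ satisfy~$\phi$. An instance of
$\LLS(A)$ consists of the input and output sets and a formula~$\phi$. The
question is whether some algorithm realizes $\phi$ under~$A$.

\subsection{Graph Histories as Points of the Unit Interval}

We describe the iterated chromatic subdivision~\cite{GP20,BBF26} in
coordinates. Give each view a position by $\pos(\mathsf I_1):=0$,
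$\pos(\mathsf I_2):=1$, and
\[
\pos\bigl(\mathsf N_p(x,s)\bigr):=\pos(s)\enspace,\qquad
\pos\bigl(\mathsf C_p(x,s,x',s')\bigr):=\tfrac13\pos(s)+\tfrac23\pos(s')\enspace.
\]
Let $J(h)$ be the closed interval between the positions of $v_1(h)$ and
$v_2(h)$. It depends only on the graph history. Listed from the endpoint of
process~1 to that of process~2, its three thirds are $J(h\,\gr)$, $J(h\,\gb)$,
and $J(h\,\gl)$. Hence $J$ is a bijection from $\Gamma^r$ to the intervals
$[i3^{-r},(i+1)3^{-r}]$ with $0\leq i<3^r$. For $g\in\Gamma^\omega$, let
$\pi(g)$ be the unique point that lies in $J(h)$ for all prefixes $h$ of~$g$.

A subset of $[0,1]$ is \emph{nowhere dense} if every nonempty open interval has
a nonempty open subinterval that misses it.

\section{Proof Overview}\label{sec:overview}

Nowhere denseness enters the proof only through the following lemma, proved in
Section~\ref{sec:leader}.

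\begin{lemma}\label{lem:dichotomy}
Let $A$ be a message adversary.
\begin{enumerate}
\item[(a)] If $\pi(A)$ is not nowhere dense, then there is an $h\in\Gamma^*$
such that all words in $h\Gamma^*$ are live.
\item[(b)] If $A$ is $\omega$-regular and $\pi(A)$ is nowhere dense, then some
nonempty $w\in\Gamma^*$ is a factor of no member of~$A$. Such a word can be
computed from a deterministic parity automaton for~$A$.
\end{enumerate}
\end{lemma}

\subsection{Undecidability Result}

In case~(a), we reduce from a tiling problem. A \emph{tile}~$t$ has four colors
$\north(t)$, $\south(t)$, $\east(t)$, and $\west(t)$. Given a finite set~$T$ of
tiles and a corner tile $t_0\in T$, a \emph{tiling} is a map
$\tau\colon\NN^2\to T$ such that $\tau(0,0)=t_0$ and, for all $k,n\geq0$,
\[
\north(\tau(k,n))=\south(\tau(k,n+1))\enspace,\qquad
\east(\tau(k,n))=\west(\tau(k+1,n))\enspace.
\]

\begin{fact}[\cite{Wan63}; see also~\cite{BGG97}]\label{fact:tiling}
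It is undecidable whether a given pair $(T,t_0)$ has a tiling.
\end{fact}

This is the elementary, origin-constrained domino problem, in which the rows
spell out the configurations of a Turing machine. Section~\ref{sec:undec} gives
the reduction.

\subsection{Decidability Result}

In case~(b), Section~\ref{sec:dec} shows that $\phi$ is realizable exactly when
a certain finite system has a correct controller. We freely use that LTL
formulas define $\omega$-regular languages, that these languages are closed
under Boolean operations, and that they are recognized by deterministic parity
automata, all effectively~\cite{Tho90,VW94,Pit07}. The parity condition asks
that the least priority seen infinitely often be even. The controller is found
with the first of the following facts, and its existence is proved with the
second.

\begin{fact}[\cite{BL69}]\label{fact:church}
Given finite sets $U,Z$ and an $\omega$-regular set
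$W\subseteq(U\times Z)^\omega$, one can decide whether some
$\sigma\colon Z^*\to U$ satisfies
$\bigl(\sigma(z_0\cdots z_{n-1}),z_n\bigr)_{n\geq0}\in W$ for all
$z_0z_1\cdots\in Z^\omega$. If so, one can compute a finite-state such~$\sigma$.
\end{fact}

\begin{fact}[\cite{EJ91,Zie98}]\label{fact:positional}
Consider a parity game with finitely many priorities on a possibly infinite
graph without dead ends. A player who can win from a vertex can do so with a
\emph{positional} strategy, whose moves depend only on the current vertex.
\end{fact}

\section{Nowhere-Dense Message Adversaries and Leaders}\label{sec:leader}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
(a): Suppose that every $h$ has an extension~$hu$ that is not live. The
interior of $J(hu)$ misses $\pi(A)$, since a graph history mapped into it must
begin with~$hu$. Every nonempty open subinterval of $[0,1]$ contains
some~$J(h)$, so $\pi(A)$ is nowhere dense.

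(b): Every $h$ has an extension that is not live. Otherwise all intervals
$J(hu)$ would meet $\pi(A)$, which would then be dense in~$J(h)$. Choose words
$h_1,\dots,h_k$ leading to the $k$ reachable states of the automaton. Start
with a one-letter word~$w$, and for $i=1,\dots,k$ extend it so that $h_iw$ is
not live. This is effective, since liveness is an emptiness test. A word that
is not live has no live extension, so in the end no $h_iw$ is live. Every~$h$
leads to the same state as some~$h_i$. Hence no word $hw$ is live.
\end{proof}

Fix a word~$w$ as in~(b) and put $D:=|w|$. A \emph{block} is a history
$u\in\Sigma^D$ whose graph history is not~$w$. Let $B$ be the set of blocks.
Every infinite history with graph history in~$A$ belongs to~$B^\omega$.

\begin{lemma}\label{lem:leader}
One can compute a \emph{leader} $\ell(u)\in\{1,2\}$ for each block~$u$ such
that, for both processes~$p$, the view $v_p(u)$ determines $\ell(u)$, and $p$
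is the leader or hears in~$u$. In particular, $\loc_p(m,u)$ determines
$\ell(u)$ and $m_{\ell(u)}$.
\end{lemma}
\begin{proof}
The interval $J(u)$ does not contain the midpoint~$c$ of~$J(w)$. Let
$\ell(u):=1$ if it lies to the left of~$c$, and $\ell(u):=2$ otherwise. Each
process finds $\ell(u)$ by comparing the position of its view with~$c$. If
process~1 does not hear in~$u$, its position is still~$0$, so it is the leader.
If process~2 does not hear, its position is still~$1$, so it is the leader.
\end{proof}

\begin{remark}
We do not need consensus, but the link with it found in~\cite{BBF26} follows at
once for $\omega$-regular~$A$. In case~(b), consensus can be solved within $D$
rounds after any live prefix, by deciding on the leader's proposal. In
case~(a), it cannot be solved within any number~$R$ of rounds after~$h$. Indeed,
fix two different proposals. By Lemma~\ref{lem:chain}, the decisions on $\gr^R$
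and $\gl^R$ would be equal. Yet a process that never hears must decide on its
own proposal.
\end{remark}

\section{Undecidability under Not-Nowhere-Dense Message Adversaries}\label{sec:undec}

Fix an adversary~$A$ and a word~$h$ as in Lemma~\ref{lem:dichotomy}(a). Input
sets are singletons in this section.

\subsection{The Reduction}

Given $(T,t_0)$, let process~1 output tiles and process~2 output colors. In
formulas, $y_p$ stands for the current output of~$p$ and $y_p'$ for its next
output. Since the output sets are finite, any relation between these values can
be written with atoms and~$\ltlX$. With $h[r]$ the $r$-th letter of~$h$, define
\begin{align*}
\phi_{\gl}&:=\ltlG\bigl(y_2=\west(y_1)\ \wedge\ \south(y_1')=\north(y_1)\bigr)\enspace,\\
\phi_{\gb}&:=\ltlG\bigl(y_2'=\east(y_1)\bigr)\enspace,\\
\psi&:=(\link=\gl\ \Rightarrow\ y_1=t_0)\ \wedge\
  \Bigl[(\link=\gr)\ltlW\bigvee_{a\in\{\gl,\gb\}}(\link=a\wedge\phi_a)\Bigr]\enspace,\\
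\phi_T&:=\Bigl(\bigwedge_{r=1}^{|h|}\ltlX^{r-1}(\link=h[r])\Bigr)
  \Rightarrow\ltlX^{|h|}\psi\enspace.
\end{align*}

\begin{lemma}\label{lem:reduction}
The formula $\phi_T$ is realizable under~$A$ if and only if $(T,t_0)$ has a
tiling.
\end{lemma}
\begin{proof}
Put $g_k:=h\,\gr^k$, and for an algorithm~$f$ write $y_p(g):=f_p(v_p(g))$.
Consider the following rules, where $k\geq0$, $u\in\Gamma^*$, and $a\in\Gamma$:
\begin{align}
y_1(g_0\,\gl)&=t_0\enspace,\tag{R1}\\
\south\bigl(y_1(g_k\,\gl\,ua)\bigr)&=\north\bigl(y_1(g_k\,\gl\,u)\bigr)\enspace,\tag{R2}\\
y_2(g_k\,\gl\,u)&=\west\bigl(y_1(g_k\,\gl\,u)\bigr)\enspace,\tag{R3}\\
y_2(g_k\,\gb\,ua)&=\east\bigl(y_1(g_k\,\gb\,u)\bigr)\enspace.\tag{R4}
\end{align}
An execution satisfies $\phi_T$ exactly when its finite prefixes obey these
rules. All histories in the rules extend~$h$ and are therefore live. Thus $f$
realizes $\phi_T$ under~$A$ exactly when all instances of the rules hold.

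($\Rightarrow$):
By (R3) and Lemma~\ref{lem:chain}, the color $y_2(g_k\,\gl\,u)$ depends only on
$k$ and~$|u|$. The same holds for $y_2(g_k\,\gb\,ua)$, because the right side
of~(R4) is a function of $v_1(g_k\,\gb\,ua)$. Define
$\tau(k,n):=y_1(g_k\,\gl\,\gr^n)$. The corner condition is~(R1), and the
vertical condition follows from~(R2). For the horizontal condition,
\begin{equation}\label{eq:horizontal}
\begin{aligned}
\east\bigl(y_1(g_k\,\gl\,\gr^n)\bigr)
&=\east\bigl(y_1(g_k\,\gb\,\gr^n)\bigr)&&\text{by \eqref{eq:indist}}\\
&=y_2(g_k\,\gb\,\gl^{n+1})&&\text{by (R4) and Lemma~\ref{lem:chain}}\\
&=y_2(g_{k+1}\,\gl^{n+1})&&\text{by \eqref{eq:indist}}\\
&=\west\bigl(y_1(g_{k+1}\,\gl\,\gr^n)\bigr)&&\text{by (R3) and Lemma~\ref{lem:chain}.}
\end{aligned}
\end{equation}

($\Leftarrow$):
Let $\tau$ be a tiling. The processes ignore the first $|h|$ rounds, and we
number the remaining rounds from~$1$. If process~1 first receives in round
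$k+1$, it outputs $\tau(k,n)$ in round $k+1+n$, for all $n\geq0$. Call a
message of process~1 \emph{early} if process~1 has received nothing in the
preceding rounds. Process~2 can recognize early messages from their content. In
round~$r$, let $j$ be the number of early messages it has received up to and
including that round. If $r>j$, it outputs $\west(\tau(j,r-j-1))$. All other
outputs are arbitrary.

Rules (R1) and (R2) clearly hold. Let $n:=|u|$. Process~1 outputs $\tau(k,n)$
after both $g_k\,\gl\,u$ and $g_k\,\gb\,u$. After $g_k\,\gl\,u$ we have $j=k$
and $r=k+1+n$, so process~2 outputs $\west(\tau(k,n))$. This is~(R3). After
$g_k\,\gb\,ua$ we have $j=k+1$ and $r=k+2+n$, so it outputs
$\west(\tau(k+1,n))=\east(\tau(k,n))$. This is~(R4).
\end{proof}

Since $h$ is fixed, $\phi_T$ is computable from $(T,t_0)$. With
Fact~\ref{fact:tiling}, this proves the undecidability direction of
Theorem~\ref{thm:main}.

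\subsection{Binary Outputs}

To obtain the stronger Theorem~\ref{thm:undec}, we spell each symbol out over
several rounds.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Number the tiles and colors $1,\dots,\kappa$. Encode symbol~$i$ by the word
$11\,0^i\,1\,0^{\kappa+1-i}$ of length $L:=\kappa+4$. In a concatenation of
codewords, $11$ occurs only at the start of a codeword. Let $[c]_p$ be the LTL
formula saying that the $L$ outputs of~$p$ from the current round on encode~$c$.
In~$\phi_T$, replace $y_1=t_0$ by $[t_0]_1$, and use
\begin{align*}
\Col&:=\Bigl(\bigvee_{t\in T}[t]_1\Bigr)\wedge\ltlG\bigwedge_{t\in T}
  \Bigl([t]_1\Rightarrow\ltlX^L\bigvee_{t'\in T:\ \south(t')=\north(t)}[t']_1\Bigr)\enspace,\\
\phi_{\gl}&:=\Col\wedge\ltlG\bigwedge_{t\in T}\bigl([t]_1\Rightarrow[\west(t)]_2\bigr)\enspace,\\
\phi_{\gb}&:=\Col\wedge\ltlG\bigwedge_{t\in T}\bigl([t]_1\Rightarrow\ltlX\,[\east(t)]_2\bigr)\enspace.
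\end{align*}

Given a tiling, use the algorithm above with encoded sequences. Process~1
outputs in round $k+i$ the $i$-th bit of the encoding of column~$k$. Process~2
outputs in round $j+i$ the $i$-th bit of the encoding of the west colors of
column~$j$. From round $k+1$ on, $[t]_1$ holds only at the start of a codeword,
so the formula is satisfied.

Conversely, given a realizing algorithm, let $y_p(g)$ now be the symbol encoded
by the last $L$ outputs of~$p$ on~$g$, if there is one. This is still a
function of $v_p(g)$. As all extensions of~$h$ are live, (R3) and (R4) hold,
with both sides defined, whenever $L$ divides $|u|+1$. Put
$\tau(k,n):=y_1(g_k\,\gl\,\gr^{(n+1)L-1})$. The formulas $[t_0]_1$ and $\Col$
give the corner and vertical conditions. The horizontal condition
is~\eqref{eq:horizontal} with $(n+1)L-1$ in place of~$n$.
\end{proof}

\section{Decidability via a Single Controller}\label{sec:dec}

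Let $A$ and $\phi$ be as in Theorem~\ref{thm:dec}, and compute $D$, $B$,
and~$\ell$ as in Section~\ref{sec:leader}. Construct a deterministic parity
automaton~$\mathcal A$ over $B\times(Y_1\times Y_2)^D$, with state set~$Q$,
that reads an execution block by block. It accepts if the execution
satisfies~$\phi$ or has its graph history outside~$A$. An algorithm realizes
$\phi$ under~$A$ exactly when $\mathcal A$ accepts all its executions
on~$B^\omega$.

\subsection{Programs and Controllers}

Between blocks, each process holds a \emph{memory} value in
\[
M:=\{1,\dots,N\}\enspace,\qquad\text{where } N:=|B|\cdot|Q|^{|B|+1}\enspace.
\]

\begin{definition}
A \emph{program} assigns an output of~$p$ to every value $\loc_p(m,u)$, where
$p$ is a process, $m\in M^2$, and $u$ is a nonempty prefix of a block. When $u$
is a whole block, it also assigns to $\loc_p(m,u)$ a new memory value for~$p$.
Running a program from~$m$ on a block~$u$ thus yields $D$ pairs of outputs and
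a new pair of memories. The \emph{announcement} of this step is
$(\ell(u),m_{\ell(u)})\in Z:=\{1,2\}\times M$.

A \emph{controller} is a map $\sigma$ from $Z^*$ to the finite set~$U$ of
programs. Its execution on $u_0u_1\cdots\in B^\omega$ starts from the memories
$(1,1)$ and runs $\sigma(z_0\cdots z_{n-1})$ on~$u_n$, where
$z_0,\dots,z_{n-1}$ are the earlier announcements. The controller is
\emph{correct} if $\mathcal A$ accepts all its executions.
\end{definition}

\begin{lemma}\label{lem:decide}
One can decide whether a correct controller exists. If it does, one can compute
a finite-state distributed algorithm that realizes $\phi$ under~$A$.
\end{lemma}
\begin{proof}
Call $(P_0,z_0)(P_1,z_1)\cdots\in(U\times Z)^\omega$ \emph{bad} if there are
blocks $u_0,u_1,\dots$ on which the programs $P_0,P_1,\dots$, started from
$(1,1)$, produce the announcements $z_0,z_1,\dots$ and an execution that
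$\mathcal A$ rejects. A nondeterministic parity automaton with state set
$M^2\times Q$ recognizes the bad words by guessing the blocks. A
controller~$\sigma$ is correct exactly when no word
$(\sigma(z_0\cdots z_{n-1}),z_n)_{n\geq0}$ is bad. By Fact~\ref{fact:church},
we can decide whether such a $\sigma$ exists and compute a finite-state one.

To implement it, process~$p$ stores the state of~$\sigma$ and the value
$\loc_p(m,u)$, where $m$ is the pair of memories at the start of the current
block and $u$ is the elapsed part of that block. It can update $\loc_p(m,u)$
from its input and, when it receives, from the state and input of~$\bar p$. It
can therefore follow the current program. At the end of the block, both
processes know the announcement by Lemma~\ref{lem:leader}, and both feed it to
their copies of~$\sigma$. By induction on the rounds, each local state is a
function of the view. We obtain a finite-state distributed algorithm whose
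executions on $B^\omega$ are those of~$\sigma$.
\end{proof}

\subsection{Choosing Representatives}

It remains to turn a realizing algorithm~$f$ into a correct controller. For
$h\in B^*$, let $q(h)$ be the state that $\mathcal A$ reaches on~$h$ with the
outputs of~$f$. The \emph{type} of~$h$ is the tuple
$(q(hu))_{u\in B\cup\{\varepsilon\}}$. The \emph{class} $[h]_p$ consists of
all $k\in B^*$ that have the type of~$h$ and satisfy $v_p(k)=v_p(h)$.

Suppose that a representative $\rho(E)\in E$ is chosen in every class~$E$.
After a block~$u$, the processes will pretend that the preceding history was
not~$h$, but a representative that looks the same to the leader. They then
continue from
\[
h*u:=\rho\bigl([h]_{\ell(u)}\bigr)\cdot u\enspace.
\]
The automaton does not notice a single replacement, since equality of types
gives
\begin{equation}\label{eq:state}
q(h*u)=q(hu)\enspace.
\end{equation}
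With suitable representatives, infinitely many replacements are harmless too.

\begin{lemma}\label{lem:representatives}
The representatives can be chosen so that, for every $u_0u_1\cdots\in B^\omega$,
the histories $h_0:=\varepsilon$ and $h_{n+1}:=h_n*u_n$ give a sequence
$q(h_0),q(h_1),\dots$ that satisfies the parity condition.
\end{lemma}
\begin{proof}
Consider the following parity game, started at the class $\{\varepsilon\}$. At
a class, Eve moves to one of its members. At a history $k\in B^*$, Adam moves
to a class $[ku]_p$, for any block~$u$ and process~$p$. A history~$k$ has the
priority of $q(k)$, and a class has the common priority of its members. Eve
wins if the parity condition holds.

Eve can win by never replacing anything. When Adam moves from~$k$ to a class,
she picks a member of the form~$ku$. The histories visited are then the
successive prefixes of one word in~$B^\omega$, and $\mathcal A$ accepts the
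execution of~$f$ on that word. By Fact~\ref{fact:positional}, Eve has a
positional winning strategy, which is a choice~$\rho$ of one member in each
class. The classes $[h_n]_{\ell(u_n)}$, alternating with their representatives,
form a play that follows~$\rho$. Its priorities are those of
$q(h_0),q(h_1),\dots$, each taken twice.
\end{proof}

\subsection{From an Algorithm to a Controller}

Once the leader's view of~$h$ is known, at most $N$ candidates for $h*u$
remain. A memory value can therefore name a view within this list of
candidates.

\begin{lemma}\label{lem:complete}
If $\phi$ is realizable under~$A$, then a correct controller exists.
\end{lemma}
\begin{proof}
Let $f$ be a realizing algorithm, and take $\rho$ from
Lemma~\ref{lem:representatives}. A \emph{list} is a nonempty set
$K\subseteq B^*$ of at most $N$ histories of equal length. For every list~$K$
and process~$i$, number the distinct views $v_i(h)$ with $h\in K$ consecutively
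from~$1$. Let $m(K,h)\in M^2$ be the pair of numbers of the two views of~$h$.
If $s$ is the view of a process~$p$ after some history in~$B^*$, put
\[
K(s):=\bigl\{\rho([h]_p)\cdot u\ \bigm|\ h\in B^*,\ v_p(h)=s,\ u\in B\bigr\}\enspace.
\]
There are at most $|Q|^{|B|+1}$ types, so $K(s)$ is a list.

We claim that for every list~$K$ there is a program~$P_K$ with the following
behavior. For all $h\in K$ and $u\in B$, running $P_K$ from $m(K,h)$ on~$u$
\begin{enumerate}
\item[(i)] produces the outputs of~$f$ in the last $D$ rounds of~$hu$, and
\item[(ii)] ends with the memories $m(K',h*u)$, where $K':=K(v_{\ell(u)}(h))$.
\end{enumerate}
Note that $h*u\in K'$. To prove the claim, we check that each value required of
a process~$i$ is a function of its local information. Entries of the program
that (i) and~(ii) do not constrain are filled in arbitrarily.

Since $K$ is fixed, numbers can be translated back into views. After a
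prefix~$u'$ of~$u$, the value $\loc_i(m(K,h),u')$ thus determines
$\loc_i(v(h),u')$. By Lemma~\ref{lem:views}, it determines $v_i(hu')$ and hence
the output in~(i). At the end of the block, it determines $\ell(u)$ and
$v_{\ell(u)}(h)$ by Lemma~\ref{lem:leader}, and hence~$K'$. For~(ii), it
remains to see that it determines $v_i(h*u)$. We use Lemma~\ref{lem:views} in
two cases.
\begin{itemize}
\item If $i$ hears in~$u$, it knows $v(h)$. It therefore knows $h$ and the
representative $\rho([h]_{\ell(u)})$. Together with $v_i(u)$, this gives
$v_i(h*u)$.
\item Otherwise $i=\ell(u)$, so $h$ and its representative give~$i$ the same
view. As $i$ does not hear in~$u$, we get $v_i(h*u)=v_i(hu)$, which it knows.
\end{itemize}
This proves the claim.

The controller keeps a current list~$K$, initially $\{\varepsilon\}$, and
chooses the program~$P_K$. On the announcement $(p,j)$ it moves to $K(s)$, where
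$s$ is the view of~$p$ numbered~$j$ in~$K$. If there is no such view, it
keeps~$K$.

Fix $u_0u_1\cdots\in B^\omega$, and let $h_n$ be as in
Lemma~\ref{lem:representatives}. We show by induction that after $n$ blocks the
current list~$K_n$ contains~$h_n$, the memories are $m(K_n,h_n)$, and
$\mathcal A$ is in state $q(h_n)$. This is clear for $n=0$. If it holds
for~$n$, the next announcement names the view $v_{\ell(u_n)}(h_n)$, so
$K_{n+1}$ is the list~$K'$ of~(ii). It contains $h_{n+1}$, and the memories
become $m(K_{n+1},h_{n+1})$. By~(i) and~\eqref{eq:state}, the automaton moves
to $q(h_nu_n)=q(h_{n+1})$. The run of~$\mathcal A$ is therefore accepting by
Lemma~\ref{lem:representatives}.
\end{proof}

\subsection{The Decision Procedure}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By Lemmas~\ref{lem:decide} and~\ref{lem:complete}, $\phi$ is realizable
under~$A$ if and only if a correct controller exists. Lemma~\ref{lem:decide}
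decides this and, in the positive case, returns a finite-state algorithm.

For the time bound, fix $A$ and hence~$D$. We measure in the total size of
$\phi$ and the input and output sets, so $|B|$ is polynomial. A B\"uchi
automaton with $n$ states has an equivalent deterministic parity automaton with
$2^{O(n\log n)}$ states and $O(n)$ priorities~\cite{Pit07}. The language
of~$\mathcal A$ has a B\"uchi automaton of exponential size~\cite{VW94}. Hence
$|Q|$ and $N$ are at most doubly exponential, and $|U|$ is at most triply
exponential. The automaton for the bad words has $N^2|Q|$ states, and becomes a
B\"uchi automaton at polynomial cost. Determinizing it turns our instance of
Fact~\ref{fact:church} into a parity game with a triply exponential number~$V$
of vertices and a doubly exponential number~$d$ of priorities. Such a game is
solved in time $V^{O(d)}$~\cite{Jur00}, which is triply exponential.
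\end{proof}

Theorems~\ref{thm:undec} and~\ref{thm:dec} together give
Theorem~\ref{thm:main}.

\section{Conclusion}

For $\omega$-regular adversaries of the two-process LL model, the boundary
found in~\cite{BBF26} comes down to an alternative about words. Either every
finite continuation of some prefix is possible, or some factor never occurs. In
the first case, the waiting time for a message can index the columns of a
tiling. In the second, the processes can agree on a leader in every block and
simulate one common controller.

We leave the exact complexity of the decidable cases open. Our upper bound is
\textsc{3Exptime} for each fixed adversary, while the lower bound noted
in~\cite{BBF26}, for the adversary $\{\gb^\omega\}$, is \textsc{2Exptime}. Our
argument also uses that a process which hears in a block learns the whole
history before that block. This fails for three or more processes, about which
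we make no claim.

\section*{AI Statement}

This paper was written by an AI model. Unlike the proofs in~\cite{BBF26}, the
proofs given here have not been machine-checked.

\end{document}
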